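# A Short Martingale Proof of the Convergence Rate for Local Linear Fixed Point Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Baines and Wang (2014) estimate a stationary point $\theta^*$ of a noisy iteration, such as Monte Carlo EM, by an approximate fixed point of a local linear smoother. They deduce the almost sure rate $(\log t/t)^{2/5}$ from a uniform convergence theorem for mixing processes. We give a short, self-contained proof that needs no such theorem. The assumptions are theirs, with two points made explicit: the chain converges to its stationary law (summable total variation distances suffice), and the bandwidth has exact order $(\log t/t)^{1/5}$. The proof uses one elementary error bound twice, first to place the estimator within a few bandwidths of $\theta^*$ and then to obtain the rate. The errors need only a finite variance. For Lipschitz kernels we also cover bandwidths down to order $t^{-1/5}$.

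**Keywords:** MCEM algorithm; Fixed point estimation; Local linear smoothing; Self-normalized martingales.

## 1 Introduction

When the Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990) is run with a fixed simulation size, its iterates keep fluctuating. Xu et al. (2014) recover a stationary point $\theta^*$ from these fluctuations by regressing each iterate on its predecessor and solving the fitted fixed point equation. Their main result, Theorem 2 of that paper, states that a local linear fit gives a strongly consistent estimator with error $O\{(\log t/t)^{2/5}\}$.

The only proof we know of is the original one. It places all the probabilistic work in Theorem 6 of Masry (1996), which gives the sharp uniform rate of the smoother through truncation, blocking and approximation of mixing blocks by independent ones. Later treatments of uniform rates are also substantial. Hansen (2008) combines truncation with an exponential inequality for mixing sequences. Closest to our approach are Wang and Chan (2014), who treat the noise as a martingale, truncate it, and control the design by splitting the Markov chain. Delattre and Gaïffas (2011) also separate the noise from the design, using self-normalized martingales with sub-Gaussian increments.

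Our starting point is that the sharp uniform rate is unnecessary. Let $h$ be the bandwidth, of exact order $(\log t/t)^{1/5}$, so that the target rate is $h^2$. Let $Q(x)$ count the iterates within $h$ of $x$, each with weight one plus its squared error. Under the conditions of Section 2, the fit $\hat m_t$ of the update map $m$ satisfies

$$|\hat m_t(x)-m(x)|\le C\{h^2+h\,Q(x)/t\} \tag{1.1}$$

on any grid of polynomial size near $\theta^*$. The trivial bound $Q=O(t)$ puts every approximate fixed point within $O(h)$ of $\theta^*$. Only one shrinking window then matters. In that window the ordinary strong law gives $Q=O(th)$, and (1.1) yields the rate $h^2$. No variable is truncated, and no covariance estimate, independent approximation or regeneration is used. The localization also repairs the original argument, because the sharp uniform rate can fail under the moment condition of Xu et al. (2014).

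The individual tools are known. The exponential inequality is a form of Lemma B.1 of Bercu and Touati (2008). Dividing a dependent sum into martingales along residue classes follows Agarwal and Duchi (2013), and optional skipping is due to Doob (1936). We prove what we need of these. Otherwise we use only textbook facts, chiefly the Borel–Cantelli and Kronecker lemmas and the strong law for i.i.d. variables.

Section 2 gives the conditions and results, Section 3 gives three examples concerning the conditions, and Section 4 concludes. The whole proof of the main theorem is in Appendices A.1 and A.2.

## 2 Methodology and Theory

From a fixed starting value $X_0$, the iterates follow

$$X_{i+1}=m(X_i)+s(X_i)\varepsilon_i,\qquad i\ge0, \tag{2.1}$$

and $\theta^*=m(\theta^*)$. A random start independent of the errors is handled by conditioning. Put

$$\mathcal F_i=\sigma(\varepsilon_0,\dots,\varepsilon_{i-1}),\qquad \gamma_t=(\log t/t)^{1/5},\qquad r_t=\gamma_t^2 .$$

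The letters $c,C$ denote positive constants that may change from line to line. Constants implied by $O(\cdot)$ may depend on the sample path. "Polynomially many" means $O(t^q)$ for some fixed $q$.

### 2.1 Conditions on the Algorithm and the Smoother

Let $P^n$ be the $n$-step transition kernel. For a stationary law $\pi$, define

$$D_n(z)=\sup_B|P^n(z,B)-\pi(B)|.$$

This total variation distance is nonincreasing in $n$. We number the conditions as in Xu et al. (2014).

**C1.** The $\varepsilon_i$ are i.i.d. with mean 0 and variance 1.

**C2.** On each compact set, $s$ has a positive lower bound.

**C3.** We have $|m(x)|\le c_1(1+|x|)$ and $|s(x)|\le c_2(1+|x|)$, where $c_1+c_2E|\varepsilon_0|<1$.

**C4.** The chain has a stationary law $\pi$ such that

$$\sum_{n\ge0}D_n(z)<\infty\quad\text{for $\pi$-almost every $z$ and for $z=X_0$.} \tag{2.2}$$

This law has a moment of some order $2+\delta>2$, and a density $\pi(\cdot)$ that is continuous and positive on an open interval $\mathcal N$ containing $\theta^*$.

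**C5.** The derivative $m''$ exists and is bounded and Lipschitz, and $m'(\theta^*)\ne1$.

**C6.** The kernel $K$ is nonnegative, bounded, measurable and compactly supported, with $\int K>0$.

**C7.** The bandwidth is nonrandom and satisfies $c\gamma_t\le h_t\le C\gamma_t$.

Two of these conditions spell out the original wording.

First, the original C4 concerns the law to which the chain converges geometrically from almost every start, so it presupposes more than (2.2). Xu et al. (2014) assert this convergence in their Lemma 1, but it does not follow from C1–C3 (Section 3.1). We therefore state the part we need as a hypothesis. Proposition 1 proves it directly under the usual assumption on the error density.

Second, the original C7 is written $h_t=O(\gamma_t)$. With no lower bound on $h_t$ the theorem is false (Section 3.2). We read it as an exact order, which is what makes the uniform rate $h_t^2+\{\log t/(th_t)\}^{1/2}$ behind the original proof equal to $O(r_t)$.

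The proof of the main theorem does not use the moment of order $2+\delta$ or the Lipschitz property of $m''$. From C2 and C3 it uses only that $s$ is locally bounded.

### 2.2 Two Lemmas

**Lemma 1.** *For each $t$, let $\lambda=\lambda_t>0$ be nonrandom, and consider polynomially many finite, square integrable martingale difference sequences $(d_i)$, each with its own filtration and conditional variances $(v_i)$. Almost surely, for all large $t$, every one of them satisfies*

$$\Big|\sum_i d_i\Big|\le\lambda\sum_i(d_i^2+v_i)+\frac{C\log t}{\lambda}.$$

The squared increments on the right are what make truncation unnecessary. The same inequality gives a crude law of large numbers for the chain.

**Lemma 2.** *Assume C1 and (2.2). For each $t$, consider polynomially many nonrandom sequences $(f_0,\dots,f_{t-1})$ of measurable functions, all bounded by one constant independent of $t$. Almost surely, uniformly over these sequences,*

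$$\sum_{i<t}\Big\{f_i(X_i)-\int f_i\,d\pi\Big\}=o(t^{4/5}).$$

### 2.3 Local Linear Smoothing

Put $u_i=(X_i-x)/h_t$ and $U_i=(1,u_i)^T$. The smoother $\hat m_t(x)$ is the first coordinate of

$$\hat{\mathbf a}_t(x)=\underset{\mathbf a\in\mathbb R^2}{\operatorname{argmin}}\sum_{i=0}^{t-1}(X_{i+1}-\mathbf a^TU_i)^2K(u_i).$$

Following Xu et al. (2014), points $x_t$ are called *quasi-stationary* if $\hat m_t(x_t)-x_t=O(r_t)$.

**Theorem 1.** *Assume C1–C7. Let $J\subset\mathcal N$ be a compact interval that has $\theta^*$ in its interior and contains no other fixed point of $m$. Let $G_t\subset J$ be nonrandom sets such that either*

*(i) $G_t$ has polynomially many points, or*

*(ii) $G_t=J$ and $K$ is Lipschitz on $\mathbb R$.*

*Then, almost surely, $\hat m_t$ is uniquely defined on $G_t$ for all large $t$, and every sequence $x_t\in G_t$ satisfies*

$$\hat m_t(x_t)-x_t=O(r_t)\quad\Longleftrightarrow\quad x_t-\theta^*=O(r_t). \tag{2.3}$$

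**Corollary 1** (Theorem 2 of Xu et al., 2014). *Assume C1–C7, and let $\theta^*$ be the only fixed point of $m$ in an interval $(a,b)$. Almost surely, for large $t$ there are quasi-stationary points $\hat\theta^{(t)}_{LS}\in(a,b)$ with*

$$\hat\theta^{(t)}_{LS}\to\theta^*,\qquad |\hat\theta^{(t)}_{LS}-\theta^*|=O\{(\log t/t)^{2/5}\}.$$

*Proof.* Choose $J\subset(a,b)\cap\mathcal N$, and let $\hat\theta^{(t)}_{LS}$ minimize $|\hat m_t(x)-x|$ over $G_t=J\cap t^{-1}\mathbb Z$. By (2.3), the grid point nearest $\theta^*$ is quasi-stationary. Hence so is the minimizer, and (2.3) gives its rate. □

Case (i) covers the grid search used in practice and needs no continuity of $K$. Case (ii) covers arbitrary quasi-stationary points in $J$. Its Lipschitz condition is also required by Masry (1996), and it holds for the Epanechnikov kernel. A statement about all quasi-stationary points needs a restriction such as $x_t\in J$: there may be no data outside $\mathcal N$, and $a$ or $b$ may be another fixed point.

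### 2.4 Two Complements

Neither of the following results is used in proving Theorem 1. The first covers the bandwidth $\frac25t^{-1/5}$ from the simulations of Xu et al. (2014), with no loss in the rate.

**Theorem 2.** *Assume C1–C6 with $K$ Lipschitz, and let the nonrandom bandwidth satisfy $ct^{-1/5}\le h_t\le C\gamma_t$. Then, for $J$ as in Theorem 1, the conclusion of that theorem holds with $G_t=J$.*

The second verifies (2.2) under the density assumption customary for model (2.1); see Härdle and Tsybakov (1997).

**Proposition 1.** *Assume C1–C3, and suppose that $\varepsilon_0$ has a density bounded away from zero on compact sets. If $\pi$ is a stationary law with finite mean, then $\sum_nD_n(z)<\infty$ for every $z$.*

## 3 Examples

### 3.1 Example I: A Chain That Does Not Converge to $\pi$

Let $m$ be smooth and odd, with $|m|\le1/4$ and $m(x)=1/4$ for $x\ge1/8$. Let $s$ be constant, with $s\varepsilon_i$ uniform on $[-1/8,1/8]$. Conditions C1–C3 and C5 hold with $\theta^*=1/4$. The uniform law on $[1/8,3/8]$ is stationary and has the density and moment properties in C4. Yet a chain started at any $X_0\le-1/8$ stays negative, so the smoother is eventually undefined near $\theta^*$. Convergence to $\pi$ therefore does not follow from the other conditions, and it cannot be omitted.

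### 3.2 Example II: A Bandwidth That Is Too Small

Take $m=0$, $s=1/2$, normal errors and $h_t=t^{-4}$, which is $O(\gamma_t)$. The probability that two of $X_0,\dots,X_{t-1}$ share a kernel window is $O(t^2h_t)$, which is summable. Thus, for large $t$, the least squares problem has a unique solution at no $x$.

### 3.3 Example III: Failure of the Uniform Rate

Take $m=0$, $s=1/2$, $h_t=\gamma_t$, $J=[-1,1]$ and the Epanechnikov kernel. Let the errors be standardized Student variables with $9/4$ degrees of freedom. The iterates $X_1,X_2,\dots$ are i.i.d., and C1–C7 hold.

For large $t$ with $X_{t-1}\in J$, write $\hat m_t(X_{t-1})=A_t+w_tX_t$, where $A_t$ and $w_t$ depend only on $X_0,\dots,X_{t-1}$. The leverage $w_t$ satisfies

$$w_t\ge K(0)\Big/\sum_{i<t}K(u_i)\ge c/(th_t).$$

The last inequality follows from Lemma 2, applied to the indicators of $O(1/h_t)$ intervals of length $h_t$ covering $[-2,2]$.

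Given the past, $X_t$ has the sign of $A_t$ and modulus above $t^{4/9}$ with probability at least $c/t$. Also $\sum_t\mathbf 1\{X_{t-1}\in J\}/t=\infty$ almost surely. By the conditional Borel–Cantelli lemma,

$$\sup_{x\in J}|\hat m_t(x)-m(x)|\ge c\,t^{-16/45}(\log t)^{-1/5}\quad\text{infinitely often.}$$

Since $16/45<2/5$, the uniform bound $O(r_t)$ invoked in the original proof fails here. Theorem 1 still applies.

## 4 Conclusions and Extensions

Under C1–C7, the rate for the estimated fixed point follows from a rough error bound over an interval and a sharp one near $\theta^*$. Inequality (1.1) supplies both with only a finite error variance. We have treated a scalar parameter and mean-zero errors, as in the original theorem. For an update with a fixed bias function, the results apply to the conditional mean map and its fixed point, provided the same conditions hold for that map.

## Appendix

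### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For every real $y$,

$$e^{y-y^2}\le(1-y+y^2)^{-1}\le1+y+y^2 .$$

The conditional mean of $\exp(\pm\lambda d_i-\lambda^2d_i^2)$ is therefore at most $1+\lambda^2v_i\le e^{\lambda^2v_i}$. So, for either sign,

$$\exp\Big\{\pm\lambda\sum_{i<n}d_i-\lambda^2\sum_{i<n}(d_i^2+v_i)\Big\} \tag{A.1.1}$$

is a supermartingale in $n$ starting at 1. By Markov's inequality, its final value exceeds $t^{q+2}$ with probability at most $t^{-q-2}$. Sum over both signs and the $O(t^q)$ sequences, apply the Borel–Cantelli lemma, and take logarithms. □

*Proof of Lemma 2.* We first show that $\beta_n=\int D_n\,d\pi$ is summable. This is a standard type of fact; see Nummelin and Tuominen (1982) for the geometric version.

Choose $L$ such that $A=\{z:\sum_nD_n(z)\le L\}$ has $\pi(A)>0$, and let $\tau=\inf\{n\ge0:X_n\in A\}$. With subscripts indicating the initial state or law, put $\alpha_n(z)=E_z[D_{n-\tau}(X_\tau);\tau\le n]$. Then $\sum_n\alpha_n(z)\le L$. The Markov property at $\tau$ gives, for every Borel set $B$,

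$$|P_z(X_n\in B,\tau\le n)-\pi(B)P_z(\tau\le n)|\le\alpha_n(z).$$

Hence $D_n(z)\le\alpha_n(z)+P_z(\tau>n)$. Now take $B=A$ in the display and integrate against $\pi$. Since $X_n\in A$ implies $\tau\le n$, this gives $\pi(A)P_\pi(\tau>n)\le\int\alpha_n\,d\pi$. Thus $\sum_n\beta_n\le L+L/\pi(A)$.

Being summable and nonincreasing, both $\beta_n$ and $D_n(X_0)$ are $O(1/n)$. With $k_i=\lceil i^{1/4}\rceil$, it follows that

$$E\,D_{k_i}(X_i)\le\beta_{k_i}+D_i(X_0)=O(i^{-1/4}).$$

So $\sum_{i\ge1}i^{-4/5}D_{k_i}(X_i)$ has finite mean, and Kronecker's lemma gives

$$\sum_{i<t}D_{k_t}(X_i)\le\sum_{i<t}D_{k_i}(X_i)=o(t^{4/5})\quad\text{a.s.} \tag{A.1.2}$$

We may assume $0\le f_i\le1$. Put $k=k_t$ and $d_i=f_i(X_i)-E\{f_i(X_i)\mid\mathcal F_{i-k}\}$ for $k\le i<t$. Along each residue class modulo $k$, the $d_i$ are martingale differences bounded by 1. Apply Lemma 1 with $\lambda=t^{-1/4}$ and add over the $k$ classes:

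$$\Big|\sum_{k\le i<t}d_i\Big|\le2\lambda t+Ck\lambda^{-1}\log t=O(t^{3/4}).$$

Finally, $f_i(X_i)-\int f_i\,d\pi$ differs from $d_i$ by at most $D_k(X_{i-k})$, and the terms with $i<k$ contribute at most $k$. The lemma follows from (A.1.2). □

### A.2 Proof of Theorem 1

*Proof.* Rescale $K$ and $h=h_t$ so that $K$ vanishes outside $[-1,1]$. For large $t$, all windows $[x-h,x+h]$ with $x\in J$ lie in one compact subinterval of $\mathcal N$. There $m$ and $s$ are bounded and $\pi(\cdot)\ge c$. With sums over $0\le i<t$, define

$$M(x)=\sum K(u_i)U_iU_i^T,\qquad S(x)=\sum K(u_i)U_i\,s(X_i)\varepsilon_i,\qquad Q(x)=\sum\mathbf 1\{|u_i|\le1\}(1+\varepsilon_i^2).$$

All bounds below hold almost surely for large $t$. Steps 1–3 prove case (i).

*Step 1: the error bound.* By Lemma 2, uniformly in $x\in G_t$,

$$M(x)=th\int K(u)\begin{pmatrix}1&u\\u&u^2\end{pmatrix}\pi(x+hu)\,du+o(t^{4/5}).$$

The integral is uniformly positive definite, because $\pi(\cdot)\ge c$ and $K>0$ on a set of positive measure. Since $th\ge ct^{4/5}$, the fit is unique and

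$$\|M(x)^{-1}\|\le C/(th). \tag{A.2.1}$$

Let $\mathbf a(x)=(m(x),hm'(x))^T$. For $|u_i|\le1$, Taylor's formula gives $|m(X_i)-U_i^T\mathbf a(x)|\le Ch^2$. By the normal equations, $M(x)\{\hat{\mathbf a}_t(x)-\mathbf a(x)\}$ thus differs from $S(x)$ by at most $Ch^2Q(x)$. Next apply Lemma 1, with $\lambda=h^2$, to each coordinate of $S(x)$, for which $\sum(d_i^2+v_i)\le CQ(x)$. We obtain, uniformly in $x\in G_t$,

$$|\hat m_t(x)-m(x)|\le C\,\frac{h^2Q(x)+|S(x)|}{th}\le C\Big\{\frac{h\,Q(x)}{t}+\frac{\log t}{th^3}\Big\}. \tag{A.2.2}$$

By C7 the last term is $O(h^2)$, so this proves (1.1).

*Step 2: two bounds on $Q$.* The strong law gives

$$\sup_xQ(x)\le\sum_{i<t}(1+\varepsilon_i^2)=O(t). \tag{A.2.3}$$

For an integer $L\ge1$, consider the nested intervals $I_i=[\theta^*-L\gamma_i,\theta^*+L\gamma_i]$, $i\ge3$, and the set of times $T=\{i\ge3:X_i\in I_i\}$. By Lemma 2, the number of these times before $t$ is $\sum_{3\le i<t}\pi(I_i)+o(t^{4/5})$, which has exact order $t\gamma_t$. In particular, $T$ is infinite.

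The event that $i$ is the $j$th element of $T$ belongs to $\mathcal F_i$, and $\varepsilon_i$ is independent of $\mathcal F_i$. So the $j$th selected error has the law of $\varepsilon_0$ and is independent of those selected earlier. The strong law for this i.i.d. sequence gives

$$Q_t^L:=\sum_{i\in T,\ i<t}(1+\varepsilon_i^2)=O(t\gamma_t), \tag{A.2.4}$$

simultaneously for all integers $L$.

If $x_t-\theta^*=O(h)$, then for some $L$ the window around $x_t$ eventually lies in $I_t$, and hence in every $I_i$ with $3\le i<t$. Therefore $Q(x_t)\le Q_t^L+O(1)=O(t\gamma_t)$, which is $O(th)$ by C7.

*Step 3: using the bound twice.* The ratio $\{m(x)-x\}/(x-\theta^*)$, given the value $m'(\theta^*)-1$ at $\theta^*$, is continuous and nonzero on $J$. Hence

$$c|x-\theta^*|\le|m(x)-x|\le C|x-\theta^*|,\qquad x\in J. \tag{A.2.5}$$

Suppose that either side of (2.3) holds. By (1.1) and (A.2.3), $\hat m_t(x_t)-m(x_t)=O(h)$. In view of (A.2.5), we have $x_t-\theta^*=O(h)$ in both cases. Step 2 then gives $Q(x_t)=O(th)$, and (1.1) improves to

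$$\hat m_t(x_t)-m(x_t)=O(h^2)=O(r_t).$$

By (A.2.5), the other side of (2.3) holds as well. No exceptional null set depends on the sequence $(x_t)$, so case (i) is proved.

*Step 4: case (ii).* Round each $x\in J$ to a point $x'$ within $t^{-2}$ of it, in a grid of $O(t^2)$ points of $J$. Write $\hat{\mathbf a}_t=M^{-1}V$, where $V(x)=\sum K(u_i)U_iX_{i+1}$. In every nonzero term, $|X_{i+1}|\le C(1+\varepsilon_i^2)$, so $V=O(t)$ uniformly on $J$.

The functions $u^jK(u)$, $j=0,1,2$, are Lipschitz, so rounding changes $M$ and $V$ by $O(t\cdot t^{-2}/h)=O(1)$. Thus (A.2.1) extends to all of $J$, and uniformly in $x$,

$$\hat m_t(x)-\hat m_t(x')=O\{t/(th)^2\}=o(r_t).$$

Rounding therefore affects neither side of (2.3), and case (i) applies. □

### A.3 Proof of Theorem 2

*Proof.* Bounds (A.2.1)–(A.2.5) and Step 4 use only $h\to0$ and $th\ge ct^{4/5}$. They remain valid, and we may work on a grid. By (A.2.2) and (A.2.3), $\hat m_t-m=O(h)$ there. Hence either side of (2.3) again places the window $W_t=[x_t-h,x_t+h]$ inside $I_t$ for some $L$.

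By (A.2.4), $h^2Q(x_t)/(th)=O(h\gamma_t)=O(r_t)$. In view of the first inequality in (A.2.2), it remains to show that $S(x_t)=O(th\,r_t)$. Put

$$Z_t(y)=\sum_{i\in T,\ i<t}\mathbf 1\{X_i\le y\}\,s(X_i)\varepsilon_i .$$

For $g(u)=K(u)$ or $g(u)=uK(u)$, we have

$$g(u_i)=-\frac1h\int_{W_t}g'\Big(\frac{y-x_t}{h}\Big)\mathbf 1\{X_i\le y\}\,dy .$$

So $|S(x_t)|\le C\bar Z_t+O(1)$, where $\bar Z_t$ is the average of $|Z_t(y)|$ over $W_t$.

Fix $n\ge2$ and $\lambda=2^{-2n/5}$. Average the supermartingales (A.1.1) belonging to $Z_t(y)$ over both signs and over $y\in I_{2^n}$. The result is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $n^2$ with probability at most $n^{-2}$. Almost surely, for each $L$, this happens for only finitely many $n$.

For $2^n\le t<2^{n+1}$ and large $n$, we have $W_t\subset I_{2^n}$ and $|I_{2^n}|\le n|W_t|$. Jensen's inequality then gives

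$$\exp(\lambda\bar Z_t-C\lambda^2Q_t^L)\le2n^3 .$$

By (A.2.4), $\bar Z_t=O\{t^{2/5}(\log t)^{1/5}\}=O(th\,r_t)$, as required. □

### A.4 Proof of Proposition 1

*Proof.* We use the weighted distance of Hairer and Mattingly (2011). Put $\kappa=c_1+c_2E|\varepsilon_0|<1$ and $R=3/(1-\kappa)$. By C3, $E_z|X_1|\le\kappa|z|+1$. By C2, C3 and the density assumption, the transition density from any $|z|\le R$ is at least some $\eta>0$ on $[0,1]$. Two copies of the chain at $z,z'$ can therefore be made to meet at the next step with probability at least $\eta$ whenever $|z|+|z'|\le R$. After meeting, they move together.

Let $\Delta(z,z')=(3/\eta+|z|+|z'|)\mathbf 1\{z\ne z'\}$. For $z\ne z'$, the expected one-step change in $\Delta$ is at most

$$2-(1-\kappa)(|z|+|z'|)-3\cdot\mathbf 1\{|z|+|z'|\le R\}\le-1 .$$

Start one copy at $z$ and the other from $\pi$, and sum over time. This gives

$$\sum_nD_n(z)\le\sum_nP(X_n\ne X_n')\le3/\eta+|z|+\int|y|\,\pi(dy)<\infty. \qquad\square$$
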